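# Dropout Granularity: Finite-Width Scaling Laws for ReLU Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory treats dropout as a continuous field, although a network can only lose a whole number of neurons. We ask when the difference matters. For bias-free ReLU networks of width $N$ at Gaussian initialization, we determine the mean large-depth decorrelation $\bar m$ between two independently masked passes. The result holds to leading order as $N\to\infty$ and the dropout rate $p\to0$ no faster than a power of $N$. The mean-field law $\bar m\propto p^{2/3}$ holds for Bernoulli masks exactly when $p\gg N^{-3/2}$, and for Gaussian masks of the same variance exactly when $p\gg N^{-3}$. Far below these thresholds it becomes $3\sqrt{\pi N}\,p$ and $3\sqrt{\pi p/(2N)}$, respectively. At the Bernoulli threshold, mean-field theory already fails at depth $\sqrt N$, where the depth-to-width ratio tends to zero: the rescaled decorrelation converges to a jump process, and the gradient overlap has a random limit.

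## 1. Introduction

Dropout switches off each neuron with probability $p$ (Srivastava et al., 2014). In the mean-field theory of signal propagation it enters only through the variance of the mask, so its effect on each layer can be arbitrarily weak (Schoenholz et al., 2017; Pretorius et al., 2018). A finite network cannot lose a fraction of a neuron. When $p$ is very small, most layers are untouched and a few lose one whole unit. How weak can dropout be before the network notices that it comes in pieces, and what then happens to the critical exponents?

The question arises from Fernandez Sarmiento (2026), who derives the exponents of weak dropout at infinite width. For ReLU, the decorrelation between two passes settles at $m_*\propto p^{2/3}$ over a correlation length $\xi\propto p^{-1/3}$. The concavity of $p^{1/3}$ then favors concentrating a dropout budget in a few layers. That work assumes the standard condition for small finite-width corrections, $L/N\ll1$, where $L$ is the depth (Roberts et al., 2022). Applied at $L\sim\xi$, this condition allows every $p\gg N^{-3}$.

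We prove that this threshold is right for Gaussian dropout and wrong for ordinary Bernoulli dropout. A count suggests why. One correlation length contains about $pN\xi\sim Np^{2/3}$ dropped neurons. Their effects can average out only if this number is large, which requires $N\gg\xi^2$.

We find the finite-width equation of state on both sides of each threshold (Theorem 1). It splits the single mean-field exponent into three. We then identify the process that replaces the mean-field recursion at depth $\sqrt N$ (Theorem 2), and use it to recompute the correlation length and the gain from scheduling (Corollary 3). For normalized networks with smooth critical activations, the usual condition $N\gg\xi$ suffices for the decorrelation to concentrate under either mask (Proposition 4).

The closest finite-width results concern networks without masks. Jakub and Nica (2024) compute the mean and variance of the logarithmic angle after one ReLU layer, and Li and Nica (2024) derive a diffusion for the correlation at depth proportional to width. Tamai et al. (2023) study finite-size scaling at the edge of chaos, and Caesar (2026) computes the finite-width shift of the edge. The leading coefficients in our Lemma A.2 agree with those of Jakub and Nica. What we add there is a relative error bound on the drift that stays useful for angles far below $1/N$. Chizat et al. (2025) obtain jump processes from dropout in a different setting, along the training time of two-layer networks.

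Two classical ideas also enter. Our jump process is a storage process with a nonlinear release rule (Harrison and Resnick, 1976). The anomalous Gaussian exponent comes from the mechanism found for random affine recursions by Kesten (1973) and Derrida and Hilhorst (1983).

## 2. Mean-Field Theory Background

Let $\phi(x)=\max(x,0)$, and let $W^\ell$ be independent $N\times N$ matrices with i.i.d. $\mathcal N(0,2/N)$ entries. Two passes start from nonzero inputs $y^0,\tilde y^0\in\mathbb R^N$, which may coincide, and evolve by

$$
y^{\ell}=\omega^\ell\odot\phi(W^\ell y^{\ell-1}),\qquad 
\tilde y^{\ell}=\tilde\omega^\ell\odot\phi(W^\ell\tilde y^{\ell-1}).
$$

All mask entries are independent, with mean $1$ and variance $\sigma^2=p/(1-p)$. A **Bernoulli** entry is $0$ with probability $p$ and $1/(1-p)$ otherwise. A **Gaussian** entry is $\mathcal N(1,\sigma^2)$. Both versions appear in Srivastava et al. (2014).

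Let $\theta_\ell$ be the angle between $y^\ell$ and $\tilde y^\ell$, and let $m_\ell=1-\cos\theta_\ell$ be their decorrelation. If a pass vanishes, which has probability exponentially small in $N$ at each layer, we set $\theta_\ell=0$.

For standard normal $u,v$ with correlation $c$, put $F(c)=\mathbb E[\phi(u)\phi(v)]/\mathbb E[\phi(u)^2]$ and $b(m)=F(1-m)-(1-m)$. At infinite width, both masks give the recursion $m_{\ell+1}=T(m_\ell)$, where

$$
T(m)=1-(1-p)F(1-m)=p+(1-p)\big(m-b(m)\big). \tag{1}
$$

The arc-cosine formula (Cho and Saul, 2009) gives, for $m=1-\cos\theta$,

$$
b(m)=\frac{\sin\theta-\theta\cos\theta}{\pi}=\kappa m^{3/2}\big(1+O(m)\big),\qquad \kappa=\frac{2\sqrt2}{3\pi}. \tag{2}
$$

The fixed point of $T$ therefore satisfies $m_*\sim(p/\kappa)^{2/3}$ as $p\to0$.

At finite width, we replace the fixed point by an average over a long network. Write $\mathbb E_*$ for expectation over the weights, the masks and a uniformly chosen layer, and set

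$$
\bar m=\mathbb E_*m=\frac1L\sum_{\ell=0}^{L-1}\mathbb E\,m_\ell .
$$

Statements about $\mathbb E_*$ are made in the following limit, where $K$ is any fixed constant:

$$
N\to\infty,\qquad p\to0,\qquad p\ge N^{-K},\qquad \frac{\log L}{\log N}\to\infty,\qquad \log L\le\sqrt N. \tag{H}
$$

The conditions on $L$ let the network forget its input before either pass is likely to vanish.

## 3. Critical Scaling at Finite Width

### 3.1 Mask Statistics and Critical Exponents

Dropping one active neuron from nearly aligned passes raises $m$ by about $Z^2/N$, where $Z$ is standard normal. This happens at rate $pN$ per layer. By (2), a decorrelation of order $1/N$ relaxes over $\sqrt N$ layers. These scales suggest the variables $M=Nm$, $s=\ell/\sqrt N$ and $\lambda=pN^{3/2}$, and the process

$$
dM_s=-\kappa M_s^{3/2}\,ds+dS_s . \tag{3}
$$

Here $S$ is a compound Poisson process with rate $\lambda$ and jumps distributed as $Z^2$. Appendix B shows that (3) has a unique invariant law $\mu_\lambda$. Define two scaling functions,

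$$
\Phi_{\rm B}(\lambda)=\int M\,d\mu_\lambda,\qquad
\Phi_{\rm G}(\eta)=\frac{\int_0^\infty e^{-\eta/(2x^2)-x/(3\pi)}\,dx}{2\int_0^\infty x^{-2}e^{-\eta/(2x^2)-x/(3\pi)}\,dx}.
$$

**Theorem 1 (equation of state).** *For the ReLU network under* (H), *with any nonzero inputs,*

$$
\bar m=(1+o(1))\times
\begin{cases}
N^{-1}\,\Phi_{\rm B}(pN^{3/2}) & \text{for Bernoulli masks},\\[2pt]
N^{-2}\,\Phi_{\rm G}(pN^{3}) & \text{for Gaussian masks}.
\end{cases}
$$

*Both functions are continuous and satisfy*

$$
\Phi_{\rm B}(x)<(x/\kappa)^{2/3}<\Phi_{\rm G}(x)\qquad(x>0).
$$

*Both are asymptotic to $(x/\kappa)^{2/3}$ as $x\to\infty$. As $x\to0$, we have $\Phi_{\rm B}(x)\sim3\sqrt\pi\,x$ and $\Phi_{\rm G}(x)\sim3\sqrt{\pi x/2}$.*

*Consequently, $\bar m/m_*\to1$ if and only if $pN^{3/2}\to\infty$ for Bernoulli masks, and if and only if $pN^3\to\infty$ for Gaussian masks.*

**Table 1.** The limiting branches under (H). The exponent $\delta$ is defined by $\bar m\propto p^{1/\delta}$.

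| Mask | Range | $\bar m$ | $\delta$ |
|---|---|---|---|
| Bernoulli | $p\gg N^{-3/2}$ | $(p/\kappa)^{2/3}$ | $3/2$ |
| Bernoulli | $p\ll N^{-3/2}$ | $3\sqrt{\pi N}\,p$ | $1$ |
| Gaussian | $p\gg N^{-3}$ | $(p/\kappa)^{2/3}$ | $3/2$ |
| Gaussian | $p\ll N^{-3}$ | $3\sqrt{\pi p/(2N)}$ | $2$ |

The two masks have identical mean-field theories, yet they depart from that theory at different rates and in opposite directions. Bernoulli dropout decorrelates less than predicted, because it arrives in lumps that the ReLU removes quickly. Gaussian dropout decorrelates more, because random weights occasionally amplify a small angle by a large factor.

### 3.2 The Scaling Limit at Depth $\sqrt N$

The Bernoulli effect does not need the very long networks of (H), and it is of order one in the gradients. Let $J_\ell=\partial y^\ell/\partial y^0$ and $\tilde J_\ell=\partial\tilde y^\ell/\partial\tilde y^0$, with the masks held fixed. The **gradient overlap** is

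$$
G_\ell=\frac1N\operatorname{tr}\big(J_\ell^\top\tilde J_\ell\big).
$$

It is the mean inner product between the two backpropagated copies of a uniformly random unit vector.

**Theorem 2 (jump limit).** *Consider the ReLU network with Bernoulli rates satisfying $N^{3/2}p_\ell=\lambda(\ell/\sqrt N)+o(1)$ uniformly in $\ell$, where $\lambda(\cdot)\ge0$ is bounded and piecewise continuous. Suppose the inputs are independent of the weights and masks, and $Nm_0$ converges in law to a finite $M_0$. Then, as $N\to\infty$,*

$$
\big(Nm_{\lfloor s\sqrt N\rfloor},\,G_{\lfloor s\sqrt N\rfloor}\big)_{s\ge0}\ \Longrightarrow\ \big(M_s,\mathcal G_s\big)_{s\ge0},\qquad
\mathcal G_s=\exp\Big(-\frac{3\kappa}{2}\int_0^s\sqrt{M_r}\,dr\Big),
$$

*in the Skorokhod topology. Here $M$ solves* (3) *with jump rate $\lambda(s)$.*

For identical inputs and constant $\lambda>0$, mean-field theory predicts the deterministic curve $\dot M=\lambda-\kappa M^{3/2}$ and an overlap strictly below one. The actual limit has $M_s=0$ and $\mathcal G_s=1$ with probability $e^{-\lambda s}$, although $L/N=s/\sqrt N\to0$.

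A single neuron is enough to change the overlap. Starting from $M_0=Z^2$ with no further jumps gives $\mathcal G_s=(1+\kappa|Z|s/2)^{-3}$.

### 3.3 Correlation Length and Dropout Scheduling

The decay of $\mathcal G_s$ defines a correlation length without any local fixed-point approximation.

**Corollary 3.** *For constant $\lambda>0$, we have $-s^{-1}\log\mathcal G_s\to\Psi(\lambda):=\frac{3\kappa}2\int\sqrt M\,d\mu_\lambda$ in probability as $s\to\infty$. Moreover,*

$$
\Psi(\lambda)\sim\tfrac32\kappa^{2/3}\lambda^{1/3}\quad(\lambda\to\infty),\qquad
\Psi(\lambda)=3\lambda\log(1/\lambda)+O(\lambda)\quad(\lambda\to0).
$$

*If the same budget is spent at rate $\lambda/\alpha$ on a block occupying a fixed fraction $\alpha$ of $[0,s]$, the limit is $\alpha\Psi(\lambda/\alpha)$.*

In layers, the correlation length is $\sqrt N/\Psi(\lambda)$. Its exponent in $p$ crosses over from $1/3$ to $1$, with a logarithmic correction. Concentrating the budget multiplies this length by

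$$
\frac{\Psi(\lambda)}{\alpha\Psi(\lambda/\alpha)}\ \longrightarrow\ 
\begin{cases}\alpha^{-2/3},&\lambda\to\infty,\\ 1,&\lambda\to0.\end{cases}
$$

The first line recovers the gain predicted by Fernandez Sarmiento (2026). The second shows that the gain disappears when neurons are dropped too rarely for their effects to overlap.

### 3.4 Smooth Activations

Call $\phi$ **smooth critical** if it is Lipschitz and its map $F$ satisfies $F'(1^-)=1$ and $0<F''(1^-)<\infty$. An example is $\tanh$ plus a suitable constant. For these activations we rescale the input to each layer so that the preactivations have unit variance. For ReLU this rescaling changes no angle. Equation (1) still gives the mean-field map, now with $m_*\asymp p^{1/2}$.

**Proposition 4.** *Let $\xi=p^{-1/3}$ for ReLU and $\xi=p^{-1/2}$ for a normalized network with a smooth critical activation. Assume* (H) *and $N/\xi\to\infty$. Then*

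$$
\mathbb E_*\Big(\frac m{m_*}-1\Big)^2\le
\begin{cases}
C\xi^2/N&\text{for ReLU with Bernoulli masks},\\
C\xi/N&\text{in the other three cases}.
\end{cases}
$$

Among these four cases, the standard width condition fails only when the kink and the discrete mask occur together.

## 4. Conclusions

At finite width, the variance of the mask no longer determines the critical behavior of dropout. Bernoulli masks in a ReLU network obey the mean-field law only when a correlation length contains many dropped neurons, which requires $N\gg\xi^2$. At the boundary of this regime, both the decorrelation and the gradient overlap follow a jump process, at depths far below the width. Gaussian masks obey the mean-field law whenever $N\gg\xi$, and then cross over to a square-root response.

## 5. Limitations

The results are asymptotic statements about bias-free networks at initialization, and say nothing about trained performance. They concern weak dropout: at $N=256$ the Bernoulli threshold is about $2.4\times10^{-4}$, far below the usual rate $0.1$. Corollary 3 takes $N\to\infty$ before $s\to\infty$, so it does not describe gradients at depths comparable to $N$. For smooth activations we prove only the sufficient condition in Proposition 4.

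## Appendix A. One-Layer Estimates

### A.1 Notation Guide

Given the previous layers, the normalized preactivations

$$
u=\sqrt{N/2}\,Wy/|y|,\qquad v=\sqrt{N/2}\,W\tilde y/|\tilde y|
$$

form $N$ independent standard normal pairs with correlation $\cos\theta$. The angle is therefore a Markov chain. Let $\vartheta$ be the angle between $\phi(u)$ and $\phi(v)$, and let $\theta'$ be the angle after masking. Put $\hat m=1-\cos\vartheta$ and $m'=1-\cos\theta'$. Expectations in the lemmas below are conditional on $\theta$, and the estimates are uniform over the stated ranges.

A quantity is **negligible**, written $\mathrm{negl}$, if it is $O(N^{-j})$ for every $j$. An event holds **w.o.p.** (with overwhelming probability) if its complement has negligible probability. Set $\varepsilon=N^{-2/5}$. By the Rosenthal and Markov inequalities, an average of $N$ i.i.d. variables with uniformly bounded moments of every order is within $\varepsilon$ of its mean w.o.p.

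For $L\le e^{\sqrt N}$, w.o.p. neither pass vanishes. We may therefore let the chain restart from $\theta=0$ when one does. Under (H), telescoping over the layers gives

$$
\mathbb E_*[f(\theta')-f(\theta)]=\mathrm{negl} \tag{4}
$$

for every $f$ bounded by a power of $N$.

For all our activations, the Hermite expansion writes $F(c)=\sum_n a_nc^n$ with $a_n\ge0$ and $\sum a_n=\sum na_n=1$. Thus $T$ is increasing and concave on $[0,1]$. We have $c^n>1+n(c-1)$ for $n\ge2$ and $-1\le c<1$, so $b>0$ on $(0,2]$. Together with the behavior of $b$ near zero, this gives $b(m)\ge c_0m^2$ on $[0,2]$ for some $c_0>0$.

### A.2 A Whole Layer

Put $p_4=p$ for Bernoulli masks and $p_4=p^2$ for Gaussian masks.

**Lemma A.1.** *Let $\phi$ be ReLU or smooth critical, and $0\le p\le1/2$. Then $|m'-T(m)|\le C\varepsilon$ w.o.p., and*

$$
|\mathbb Em'-T(m)|\le C\frac{m+p}N+\mathrm{negl},\qquad
\mathbb E\big(m'-T(m)\big)^2\le C\frac{m^2+p_4}N+\mathrm{negl}.
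$$

*Proof.* Let $X=\omega\odot\phi(u)$, $Y=\tilde\omega\odot\phi(v)$ and $q=\mathbb EX_1^2$. Define

$$
A=\frac{|X|^2}{Nq},\qquad B=\frac{|Y|^2}{Nq},\qquad D=\frac{|X-Y|^2}{2Nq}.
$$

Then $\mathbb EA=\mathbb EB=1$ and $\mathbb ED=T(m)\le m+p$. The law of cosines gives

$$
m'=\frac{D-\frac12(\sqrt A-\sqrt B)^2}{\sqrt{AB}}. \tag{5}
$$

The three averages are within $\varepsilon$ of their means w.o.p., which proves the first claim.

We have $|X_1-Y_1|\le C|\omega_1||u_1-v_1|+C|\omega_1-\tilde\omega_1|(1+|v_1|)$, and $u_1-v_1\sim\mathcal N(0,2m)$. Hence, for each fixed $j$,

$$
\begin{aligned}
\mathbb E\big[(X_1-Y_1)^2(1+X_1^2+Y_1^2)^j\big]&\le C_j(m+p),\\
\mathbb E\big[(X_1-Y_1)^4(1+X_1^2+Y_1^2)^j\big]&\le C_j(m^2+p_4).
\end{aligned}
$$

On the event $A,B\in[\frac12,2]$, equation (5) gives

$$
m'=D-\tfrac12D(A+B-2)+O\big(D(A-1)^2+D(B-1)^2+(A-B)^2\big).
$$

Expand the i.i.d. sums and use the first moment bound. The expectations of $D(A-1)$, $D(A-1)^2$, their counterparts for $B$, and $(A-B)^2$ are all $O((m+p)/N)$. This proves the estimate of the mean.

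On the same event,

$$
|m'-T|\le C\big(|D-T|+T|A-1|+T|B-1|+(A-B)^2\big).
$$

By the two moment bounds, each term has second moment $O((m^2+p_4)/N)$. The complementary event contributes negligibly to both estimates. ∎

The lemma confines the chain to small angles. W.o.p. we have $m'\le m+e-c_0m^2/2$, where $e=p+C\varepsilon$. If $c_0m^2\ge4e$, then $m$ falls by at least $e$. Otherwise $m'\le2\sqrt{e/c_0}+e$. This last bound therefore holds after any $N$ consecutive such steps. Since $N/L$ is negligible, under $\mathbb E_*$ we have

$$
\theta\le C(p+\varepsilon)^{1/4}\quad\text{w.o.p.} \tag{6}
$$

### A.3 The ReLU Step

The next lemma shows that the angle has no drift of order $\theta/N$. This is what lets Theorem 1 reach arbitrary powers of $N$.

**Lemma A.2.** *For ReLU and $\theta$ below a small absolute constant, $|\vartheta-\theta|\le C\theta(\theta+\varepsilon)$ w.o.p., and*

$$
\mathbb E[\vartheta-\theta]=-\frac{\theta^2}{3\pi}\big(1+O(\theta+\varepsilon)\big)+\mathrm{negl},
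$$

$$
\mathbb E(\vartheta-\theta)^2=\theta^2\Big(\frac{2+o(1)}N+O\big(\theta(\theta+\varepsilon)\big)\Big)+\mathrm{negl}.
$$

*Proof.* Assume $\theta>0$ and let $\tau=\tan(\theta/2)$. By homogeneity we may replace $u,v$ by $g\pm\tau\tilde g$, with $g,\tilde g$ independent standard Gaussian vectors. Write

$$
\phi(g\pm\tau\tilde g)=P\pm\tau Q,\qquad \Gamma=\tfrac2N\big(|P|^2,|Q|^2,\langle P,Q\rangle\big).
$$

For $\Gamma$ near $(1,1,0)$ we have $\vartheta=\theta H(\Gamma,\tau)$, where

$$
H(\Gamma,\tau)=\frac1{2\arctan\tau}\arctan\frac{2\tau\sqrt{\Gamma_1\Gamma_2-\Gamma_3^2}}{\Gamma_1-\tau^2\Gamma_2}.
$$

The function $H$ extends smoothly to $\tau=0$. At $\Gamma=(1,1,0)$ and $\tau=0$, it equals $1$ and has $\Gamma$-gradient $(-\frac12,\frac12,0)$.

*A comparison with no drift.* Put $P_i^0=g_i1_{g_i>0}$ and $Q_i^0=\tilde g_i1_{g_i>0}$, and define $\Gamma^0,\vartheta^0$ from these vectors. Condition on the set $\{i:g_i>0\}$ and suppose it is nonempty. Multiplying its coordinates by independent random signs preserves $\vartheta^0$. It also turns $P^0\pm\tau Q^0$ into $V(1,\pm\tau)^\top$, for a standard Gaussian matrix $V$ with two columns.

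A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$ (see Goemans and Williamson, 1995). For an independent Gaussian normal vector $w$, the law of $V^\top w$ is rotation invariant. Computing the separation probability before and after applying $V$ gives

$$
\mathbb E\vartheta^0=\theta+\mathrm{negl}. \tag{7}
$$

*The coordinates at the kink.* The pairs $(P_i,Q_i)$ and $(P_i^0,Q_i^0)$ agree outside $I=\{i:|g_i|<\tau|\tilde g_i|\}$. On $I$ we have $|P_i|,|P_i^0|\le\tau|\tilde g_i|$ and $|Q_i|,|Q_i^0|\le|\tilde g_i|$. With $R=N^{-1}\sum_{i\in I}\tilde g_i^2$, it follows that

$$
\Gamma-\Gamma^0=\big(O(\tau^2R),\,O(R),\,O(\tau R)\big).
$$

Every moment of $\tilde g_i^21_{i\in I}$ is $O(\theta)$. Thus $\mathbb ER=O(\theta)$, and Rosenthal's inequality gives $\|R-\mathbb ER\|_j\le C_j(\sqrt{\theta/N}+1/N)$. Hence $R\le C(\theta+\varepsilon^2)$ w.o.p. Also $\Gamma^0=(1,1,0)+O(\varepsilon)$ w.o.p. The mean value theorem now gives, w.o.p.,

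$$
\vartheta-\vartheta^0=\theta\Big[\tfrac12(\Gamma_2-\Gamma_2^0)+O\big((\theta+\varepsilon)R\big)\Big]. \tag{8}
$$

We have $\mathbb E\Gamma_2^0=1$. Using $m=2\tau^2/(1+\tau^2)$ and (2),

$$
\mathbb E\Gamma_2=\frac{(1+\tau^2)(m-b(m))}{2\tau^2}=1-\frac{b(m)}m=1-\frac{2\theta}{3\pi}+O(\theta^3).
$$

Taking expectations in (8) and using (7) proves the drift formula.

*Fluctuations.* Taylor expansion of $H$ gives, w.o.p.,

$$
\vartheta/\theta=1+U+O(\theta+\varepsilon^2),\qquad U=\frac1N\sum_i(\tilde g_i^2-g_i^2)1_{g_i>0}.
$$

Here $\mathbb EU^2=2/N$, and $|U|\le\varepsilon$ w.o.p. Since $\varepsilon^3=o(1/N)$, the other two claims follow. ∎

### A.4 The Mask Step

In this subsection $\phi$ is ReLU and $\theta\le CN^{-1/10}$. Let $a,\tilde a$ be the unit vectors along $\phi(u),\phi(v)$. W.o.p., $|\phi(u)|^2$ and $|\phi(v)|^2$ equal $\frac N2(1+O(\varepsilon))$. Also, w.o.p., every $i$ satisfies $|u_i|\le\log N$ and $|u_i-v_i|\le\theta\log N$. Consequently, uniformly in $i$,

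$$
a_i^2,\ \ \tilde a_i^2,\ \ a_i\tilde a_i=\frac2N\big(\phi(u_i)^2+o(1)\big)=O\Big(\frac{\log^2N}N\Big). \tag{9}
$$

Define the bounded, positive, continuous function $k(x)=\mathbb E\big[\sqrt{x+Z^2}-\sqrt x\big]$.

**Lemma A.3.** *Use Bernoulli masks with $p\le CN^{-3/2}$. On the event* (9), *if exactly one of the $2N$ mask entries is zero, at index $i$, then $N(m'-\hat m)=\phi(u_i)^2+o(1)$. Furthermore,*

$$
\mathbb E[\theta'-\vartheta]=p\sqrt{2N}\,\big(k(Nm)+o(1)\big)+\mathrm{negl}.
$$

*Proof.* If the zero is in the first pass, then

$$
1-m'=\frac{1-\hat m-a_i\tilde a_i}{\sqrt{1-a_i^2}}.
$$

Thus $m'-\hat m=a_i\tilde a_i-a_i^2/2+O(\hat ma_i^2+N^{-2}\log^4N)$, and (9) gives the first claim. The second pass is symmetric.

Since $d\theta/dm=(1+O(m))/\sqrt{2m}$, a single zero gives

$$
\begin{aligned}
\sqrt{N/2}\,(\theta'-\vartheta)&=(1+o(1))\big(\sqrt{Nm'}-\sqrt{N\hat m}\big)\\
&=\sqrt{Nm+\phi(u_i)^2}-\sqrt{Nm}+o(1)(1+|u_i|).
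\end{aligned}
$$

The last step uses $\hat m=(1+o(1))m$ from Lemma A.2, and the bound $|x\,\partial_x(\sqrt{x+z^2}-\sqrt x)|\le|z|/2$. A single zero has probability $2pN(1+o(1))$. Its index is independent of $u$, and $u_i>0$ with probability $1/2$. This gives the main term.

With no zeros, $\theta'=\vartheta$. With $j\ge2$ zeros, (9) shows that each vector turns by at most $Cj\log N/\sqrt N$. Since $\mathbb E[j\,1_{j\ge2}]\le(2pN)^2$, these cases contribute $O(p^2N^{3/2}\log N)=o(p\sqrt N)$. ∎

**Lemma A.4.** *Use Gaussian masks with $p\le CN^{-3}$. Then, w.o.p.,*

$$
\theta'^2-\vartheta^2=\Xi+(2+o(1))p,\qquad |\Xi|\le C\varepsilon\sqrt p\,\vartheta,
$$

*where $\Xi$ is a centered Gaussian conditionally on $a,\tilde a$.*

*Proof.* Write the masked vectors as $X=a+\sigma a\odot\zeta$ and $Y=\tilde a+\sigma\tilde a\odot\tilde\zeta$, with $\zeta,\tilde\zeta$ standard Gaussian. Set

$$
\Xi_0=\sum_i(a_i^2\zeta_i+\tilde a_i^2\tilde\zeta_i),\qquad 
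\Xi_1=\langle a-\tilde a,\ a\odot\zeta-\tilde a\odot\tilde\zeta\rangle .
$$

By (9), w.o.p. each of the two sums in $\Xi_0$ is $O(\varepsilon)$ and $\Xi_1=O(\varepsilon\vartheta)$. Likewise $|a\odot\zeta|^2$ and $|\tilde a\odot\tilde\zeta|^2$ are $O(1)$, and $|a\odot\zeta-\tilde a\odot\tilde\zeta|^2=2+O(\varepsilon)$. Therefore

$$
|X||Y|=1+\sigma\Xi_0+O(\sigma^2),\qquad |X|-|Y|=O(\sigma\varepsilon),
$$

$$
\tfrac12|X-Y|^2=\hat m+\sigma\Xi_1+\sigma^2(1+O(\varepsilon)).
$$

The law of cosines gives $m'-\hat m=\sigma(\Xi_1-\hat m\Xi_0)+(1+o(1))p$. Near zero, $\theta^2$ is a smooth function of $m$ with derivative $2+O(m)$. Expanding it at $\hat m$ proves the claim, because $(m'-\hat m)^2=o(p)$. ∎

## Appendix B. Crossover Functions and Limiting Branches

### B.1 Bernoulli Masks

**The invariant law.** Between jumps of (3), $M^{-1/2}$ increases at rate $\kappa/2$. Two solutions driven by the same jumps stay ordered. Their difference $d\ge0$ obeys $\dot d\le-\kappa d^{3/2}$, so

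$$
d_s\le(2/\kappa s)^2. \tag{10}
$$

Start from zero at time $-s$. The value at time $0$ increases with $s$, and it is bounded by $4/\kappa^2$ plus the sum of the jumps in $[-1,0]$. Its limit has an invariant law $\mu_\lambda$ with all moments finite. By (10), this law is unique.

**Balance identities.** Let $M\sim\mu_\lambda$ be independent of $Z$. For $f\in C^1[0,\infty)$ with polynomially bounded derivative, stationarity gives

$$
\kappa\,\mathbb E[M^{3/2}f'(M)]=\lambda\,\mathbb E[f(M+Z^2)-f(M)].
$$

Put $M_*=(\lambda/\kappa)^{2/3}$. Taking $f=M$ and $f=(M-M_*)^2$ yields

$$
\mathbb EM^{3/2}=M_*^{3/2},\qquad 2\kappa\,\mathbb E\big[(M^{3/2}-M_*^{3/2})(M-M_*)\big]=3\lambda .
$$

So $M$ is not constant, and Jensen's inequality gives $\Phi_{\rm B}(\lambda)<M_*$. Since $(M^{3/2}-M_*^{3/2})/(M-M_*)\ge\sqrt{M_*}$, we also get $\mathbb E(M-M_*)^2\le\frac32M_*$. Hence $M/M_*\to1$ in $L^2$ as $\lambda\to\infty$. This gives the large-$\lambda$ behavior of both $\Phi_{\rm B}$ and $\Psi$.

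Taking $f=\sqrt{M+x}$ and $f=\log(M+x)$, and letting $x\downarrow0$ by monotone convergence, gives

$$
\Phi_{\rm B}(\lambda)=\frac{2\lambda}\kappa\int k\,d\mu_\lambda,\qquad 
\Psi(\lambda)=\frac{3\lambda}2\,\mathbb E\log\Big(1+\frac{Z^2}M\Big). \tag{11}
$$

**Continuity.** For $\lambda'>\lambda$, couple the two processes by adding jumps at rate $\lambda'-\lambda$. Their difference is dominated by the solution of (3) driven by the added jumps alone. Its stationary mean is therefore at most $((\lambda'-\lambda)/\kappa)^{2/3}$. Thus $\Phi_{\rm B}$ is continuous, and $\mu_\lambda$ is weakly continuous on $[0,\infty)$, with $\mu_0=\delta_0$. By (11),

$$
\Phi_{\rm B}(\lambda)/\lambda\to2k(0)/\kappa=3\sqrt\pi\qquad(\lambda\to0).
$$

**Proof of Corollary 3.** Let $E/\lambda$ be the time since the last jump, where $E$ is standard exponential, and let $Z_1^2$ be the size of that jump. Then

$$
\frac{\kappa E}{2\lambda}\le M^{-1/2}\le\frac1{|Z_1|}+\frac{\kappa E}{2\lambda}.
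$$

Both $\log E$ and $\log|Z|$ are integrable. Hence $\mathbb E\log(1+Z^2/M)=2\log(1/\lambda)+O(1)$ as $\lambda\to0$, and (11) gives the small-$\lambda$ behavior of $\Psi$.

Uniqueness of the invariant law makes the stationary process ergodic. The ergodic theorem and (10) give $s^{-1}\int_0^s\sqrt{M_r}\,dr\to\int\sqrt M\,d\mu_\lambda$ from any initial value. A stretch without jumps, of length at most $s$ and starting from a tight value, contributes $O(\log s)$ in probability to the integral. This proves the claim for blocks. ∎

### B.2 Gaussian Masks

For $\eta\ge0$, let $\nu_\eta$ be the probability law on $(0,\infty)$ with density proportional to

$$
t^{-2}\exp\Big(-\frac1{2t^2}-\frac{\sqrt\eta\,t}{3\pi}\Big).
$$

For $\eta>0$ and $t\sim\nu_\eta$, put $x=\sqrt\eta\,t$. Then $\Phi_{\rm G}(\eta)=\frac12\mathbb Ex^2$, which is continuous in $\eta$.

The derivative of $e^{-\eta/(2x^2)-x/(3\pi)}$ integrates to zero, so $\mathbb Ex^2=3\pi\eta\,\mathbb E[1/x]$. Jensen's inequality then gives $\mathbb Ex^2>(3\pi\eta)^{2/3}=2(\eta/\kappa)^{2/3}$.

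As $\eta\to\infty$, substitute $x=\eta^{1/3}z$. Laplace's method concentrates the law at $z^3=3\pi$, so $\Phi_{\rm G}(\eta)\sim(\eta/\kappa)^{2/3}$. As $\eta\to0$, the numerator in the definition of $\Phi_{\rm G}$ tends to $3\pi$, while the integral in the denominator is asymptotic to $\sqrt{\pi/(2\eta)}$. Hence $\Phi_{\rm G}(\eta)\sim3\sqrt{\pi\eta/2}$.

## Appendix C. Proof of Theorem 2

Fix a horizon $s$, so there are $n=\lfloor s\sqrt N\rfloor$ layers. Write $M_r^N=Nm_{\lfloor r\sqrt N\rfloor}$. Stop when $M^N$ first exceeds a large constant $\Lambda$.

### C.1 The Decorrelation

Before stopping, apply Lemma A.1 with $p=0$. The increment $N(\hat m_{\ell+1}-m_\ell)$ has conditional mean $-\kappa(Nm_\ell)^{3/2}/\sqrt N+O(1/N)$ and conditional variance $O(1/N)$. By Doob's inequality, the sum of the centered increments is uniformly $O(N^{-1/4})$ in probability.

Let $S_r^N$ be the sum of $\phi(u_i)^2$ over all zeros of both masks up to layer $r\sqrt N$. The vectors $u$ in different layers are independent standard Gaussians, independent of the masks. The Poisson limit theorem therefore gives $S^N\Rightarrow S$, independently of $M_0$.

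The number of zeros is tight. The probability that some layer has two zeros is $O(N^{-1/2})$. Lemma A.3 now gives, uniformly up to and including the stopping time,

$$
M_r^N=M_0^N-\kappa\int_0^r(M^N_{r'})^{3/2}\,dr'+S_r^N+o_{\mathbb P}(1). \tag{12}
$$

In particular, the probability of stopping is at most $\mathbb P(M_0^N+S_s^N>\Lambda-1)+o(1)$. This is small for large $\Lambda$.

Use a Skorokhod representation in which $(M_0^N,S^N)$ converges almost surely. Then $\int_0^s|S^N-S|\to0$, and Gronwall's inequality applied to (12) shows that $M^N-S^N\to M-S$ uniformly in probability. Since $M-S$ is continuous, $M^N\Rightarrow M$.

### C.2 The Gradient Overlap

Let $w$ be an independent uniform unit vector. Put $z_\ell=J_\ell w$, $\tilde z_\ell=\tilde J_\ell w$ and $\rho_\ell=\langle z_\ell,\tilde z_\ell\rangle$. Then $\rho_0=1$ and $G_\ell=\mathbb E_w\rho_\ell$. Let $\Pi_\ell$ project onto the span of $y^\ell$ and $\tilde y^\ell$.

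Condition on $w$ and the first $\ell$ layers, and let $g$ be a standard Gaussian vector. The wedge $\mathcal W=\{\langle g,y^\ell\rangle\langle g,\tilde y^\ell\rangle<0\}$ has probability $\theta_\ell/\pi$. The symmetry $g\mapsto-g$ gives

$$
\begin{aligned}
\mathbb E\rho_{\ell+1}&=\mathbb E\big[(1-1_{\mathcal W})\langle g,z_\ell\rangle\langle g,\tilde z_\ell\rangle\big]\\
&=\Big(1-\frac{\theta_\ell}\pi\Big)\rho_\ell+O\big(\theta_\ell\,|\Pi_\ell z_\ell|\,|\Pi_\ell\tilde z_\ell|\big).
\end{aligned}\tag{13}
$$

The second line holds because $\mathcal W$ depends only on the direction of $\Pi_\ell g$. As $\rho_{\ell+1}$ is an average of $N$ i.i.d. terms, its conditional variance is at most $C|z_\ell|^2|\tilde z_\ell|^2/N$.

To bound the error in (13), send two vectors through the same pass. The same calculation shows that each layer multiplies their inner product by $(1-p_{\ell+1})^{-1}=1+O(1/N)$ in conditional mean, with the same variance bound. For two equal vectors, this gives $\mathbb E|z_\ell|^4\le(1+C/N)^\ell\le C$. For two independent uniform vectors $w_1,w_2$, it then gives

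$$
N^{-2}\,\mathbb E\|J_\ell J_\ell^\top\|_F^2=\mathbb E\langle J_\ell w_1,J_\ell w_2\rangle^2\le C(1+\ell)/N .
$$

The projection $\Pi_\ell$ has rank at most two and is independent of $w$. Hence, for $\ell\le n$,

$$
\mathbb E|\Pi_\ell z_\ell|^2=\frac1N\mathbb E\operatorname{tr}(\Pi_\ell J_\ell J_\ell^\top)\le\frac{\sqrt2}N\,\mathbb E\|J_\ell J_\ell^\top\|_F=O(N^{-1/4}).
$$

The same bounds hold for the second pass.

Before stopping, $\theta_\ell=O(N^{-1/2})$. The errors in (13) therefore sum to $O(N^{-1/4})$ in $L^1$. By Doob's inequality, so does the maximum of the martingale part. The factors $1-\theta_\ell/\pi$ lie in $[0,1]$, so summation by parts gives

$$
\mathbb E\Big[1_{\text{not stopped}}\ \max_{\ell\le n}\Big|\rho_\ell-\prod_{j<\ell}\Big(1-\frac{\theta_j}\pi\Big)\Big|\Big]=O(N^{-1/4}).
$$

Neither the product nor the stopping event depends on $w$, so the same bound holds with $G_\ell$ in place of $\rho_\ell$. Finally, $\theta_j/\pi=\frac{3\kappa}2\sqrt{m_j}\,(1+o(1))$. Thus the product converges to $\mathcal G$, jointly with $M^N$. Letting $\Lambda\to\infty$ completes the proof. ∎

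## Appendix D. The Equation of State

### D.1 The Mean-Field Regime: Proof of Proposition 4

Put $\gamma=p/m_*$, so that $\gamma\asymp1/\xi$. The chord of $T$ from $0$ to $m_*$ has slope $1-\gamma$. Since $T$ is increasing and concave on $[0,1]$,

$$
|T(m)-m_*|\le(1-\gamma)|m-m_*|\qquad(0\le m\le1).
$$

Lemma A.1 and $p\le m_*$ then give

$$
\mathbb E\big[(m'-m_*)^2\mid m\big]\le(1-\gamma)(m-m_*)^2+\frac CN\big((m-m_*)^2+m_*^2+p_4\big)+\mathrm{negl}.
$$

By (6), the event $m>1$ is negligible. Applying (4) and using $N\gamma\to\infty$, we obtain

$$
\mathbb E_*\Big(\frac m{m_*}-1\Big)^2\le\frac{C}{N\gamma}\Big(1+\frac{p_4}{m_*^2}\Big).
$$

The ratio $p_4/m_*^2$ is of order $\xi$ for ReLU with Bernoulli masks. It is bounded in the other three cases. ∎

We now prove Theorem 1. The properties of the scaling functions were established in Appendix B. By passing to subsequences, we may assume that $\lambda=pN^{3/2}$ (for Bernoulli masks) or $\eta=pN^3$ (for Gaussian masks) converges in $[0,\infty]$. If the limit is infinite, Proposition 4 gives $\bar m\sim m_*$, which is the required statement. In the remaining cases, (6) gives $\theta\le CN^{-1/10}$ w.o.p., so Lemmas A.2–A.4 apply.

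### D.2 Bernoulli Masks with $\lambda\to\lambda_0<\infty$

Apply (4) to $f(\theta)=\theta$. Lemmas A.2 and A.3 give

$$
\frac{1+o(1)}{3\pi}\,\mathbb E_*\theta^2=p\sqrt{2N}\,\big(\mathbb E_*k(Nm)+o(1)\big).
$$

Since $\theta^2=(2+o(1))m$ w.o.p., this reads

$$
N\bar m=\frac{2\lambda}\kappa\big(\mathbb E_*k(Nm)+o(1)\big). \tag{14}
$$

As $k$ is bounded, the laws of $Nm$ under $\mathbb E_*$ are tight. Shifting the uniformly chosen layer by $\lfloor s\sqrt N\rfloor$ changes its law by at most $s\sqrt N/L$ in total variation. Theorem 2 therefore shows that every limit law is invariant for (3) with rate $\lambda_0$. By uniqueness, it equals $\mu_{\lambda_0}$.

Equation (14) now gives $N\bar m/\lambda\to\frac2\kappa\int k\,d\mu_{\lambda_0}>0$. By (11) and weak continuity, $\Phi_{\rm B}(\lambda)/\lambda$ has the same limit. This proves the Bernoulli formula, including the case $\lambda_0=0$.

### D.3 Gaussian Masks with $\eta\to\eta_0<\infty$

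Put $t=\theta/\sqrt{pN}$, so that $N\theta=\sqrt\eta\,t$. Define $\hat t$ and $t'$ from $\vartheta$ and $\theta'$ in the same way. Consider smooth test functions $f(t)=\varphi(t^2)$ with $|\varphi'(y)|+(1+y)|\varphi''(y)|$ bounded.

**The generator.** By Lemma A.4, the increment $t'^2-\hat t^{\,2}$ has conditional mean $(2+o(1))/N$. W.o.p. its square is $o(1/N)(1+\hat t^{\,2})$. Also $\hat t=(1+o(1))t$ w.o.p. Taylor expansion of $\varphi$ therefore gives

$$
N\,\mathbb E[f(t')-f(\hat t)\mid t]=2\varphi'(t^2)+o(1)=f'(t)/t+o(1).
$$

For the ReLU step, expand $f$ to third order and use Lemma A.2. The remainder is controlled by $N(\theta+\varepsilon)^3=o(1)(1+N\theta)$. Adding the two steps gives

$$
N\,\mathbb E[f(t')-f(t)\mid t]=\mathcal L_\eta f(t)+o(1)\Big[1+\sqrt\eta\,t^2|f'(t)|+(1+\sqrt\eta\,t)\,\Omega_f(t)\Big], \tag{15}
$$

where

$$
\mathcal L_\eta f=t^2f''+\Big(\frac1t-\frac{\sqrt\eta}{3\pi}t^2\Big)f',\qquad
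\Omega_f(t)=\sup_{t/2\le x\le2t}\big(x^2|f''(x)|+x^3|f'''(x)|\big).
$$

We apply (4) and (15) three times.

**Tightness.** Take $f=(1+t^2)^{1/4}$. For large $t$, we have $t^2f''\sim-\frac14t^{1/2}$, $t^2f'\sim\frac12t^{3/2}$ and $\Omega_f=O(t^{1/2})$. For large $N$, the right side of (15) is thus at most $C-ct^{1/2}$. Hence $\mathbb E_*t^{1/2}$ is bounded.

**The limit law.** Take $\varphi\in C_c^\infty[0,\infty)$. The error in (15) is then uniformly $o(1)$, so every limit law $\nu$ of $t$ satisfies $\int\mathcal L_{\eta_0}f\,d\nu=0$. The derivative $f'$ can be any function in $C_c^\infty(0,\infty)$. Therefore, in the sense of distributions on $(0,\infty)$,

$$
(t^2\nu)'=\Big(\frac1t-\frac{\sqrt{\eta_0}}{3\pi}t^2\Big)\nu .
$$

The solutions are the multiples of $\nu_{\eta_0}$. Integration by parts shows that $\nu_{\eta_0}$ annihilates $\mathcal L_{\eta_0}f$ for every test function in this class. Since $\mathcal L_{\eta_0}f(0)=2\varphi'(0)$, choosing $\varphi'(0)\ne0$ excludes an atom at zero. Thus $\nu=\nu_{\eta_0}$.

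**The mean.** Take $f=\sqrt{1+t^2}$, for which $\Omega_f$ is bounded. Then

$$
\mathcal L_\eta f=\psi_\eta-\frac{\sqrt\eta}{3\pi}t^2,\qquad 
\psi_\eta=t^2f''+\frac1f+\frac{\sqrt\eta}{3\pi}t^2(1-f').
$$

The function $\psi_\eta$ is positive, bounded and continuous, and it depends continuously on $\eta$ in the supremum norm. The error in (15) is $o(1)(1+\sqrt\eta\,t^2)$. Hence

$$
\sqrt\eta\;\mathbb E_*t^2\ \longrightarrow\ 3\pi\int\psi_{\eta_0}\,d\nu_{\eta_0}>0 .
$$

For $\eta>0$, integration by parts gives $\sqrt\eta\int t^2\,d\nu_\eta=3\pi\int\psi_\eta\,d\nu_\eta$. By dominated convergence, this has the same limit, including when $\eta_0=0$. Therefore

$$
\bar m\sim\frac{pN}2\,\mathbb E_*t^2\sim\frac{pN}2\int t^2\,d\nu_\eta=N^{-2}\,\Phi_{\rm G}(\eta).
$$

Finally, along any subsequence where $\lambda$ or $\eta$ has a finite limit, the strict inequalities and small-argument asymptotics of Appendix B keep $\bar m/m_*$ away from one. This proves the two equivalences and completes the proof of Theorem 1. ∎
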